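# At Fixed Accuracy, the Dimension Exponent of Sample Complexity Is 1/5 for Lipschitz Chance Constraints with Smooth Quantiles and Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate the gradient of the quantile function of a chance constraint in $n$ variables to accuracy $\delta$. Luo and Larson gave a bound of order $n^4\delta^{-4}$, up to logarithms. We assume that the quantile function has a Lipschitz gradient, and that the density is bounded, has a bounded derivative, and is bounded below at the quantile. The optimal sample size is then of order $n\delta^{-4}$. If the constraint function is also uniformly Lipschitz in the decision variable, then $O(n^{1/5}\delta^{-3})$ samples suffice, and every method needs $\Omega(\delta^{-3}+(n/\log n)^{1/5}\delta^{-2})$. Thus neither exponent can be lowered, although the joint dependence on $n$ and $\delta$ remains open. At fixed small accuracy and for large $n$, the optimal sample size for black-box methods with $T$ function and gradient evaluations is $\Theta((n/\log T)^{1/4})$ throughout the range $n^2\le T\le\exp(n^{1/5})$. For problems with smooth deterministic data, a feasible starting point and a bounded objective gap, the same exponents govern the search for an approximate KKT point: $1/5$ with unlimited evaluations and $1/4$ with polynomially many.

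## 1 Introduction

We consider the number of samples needed to compute first-order information for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \mathbb P[c(x,\xi)\le0]\ge1-\alpha,\qquad g_i(x)\le0,\quad i=1,\dots,l. \tag{CCP}$$

Here $\alpha\in(0,1)$ is fixed, the functions $f,g_1,\dots,g_l$ are known, and the law of $\xi$ is accessible only through independent samples. The chance constraint is equivalent to $Q(x)\le0$, where $Q(x)$ is the $(1-\alpha)$-quantile of $c(x,\xi)$. Methods based on this reformulation require estimates of $\nabla Q$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^p}$ is the $L^p$ norm of a random variable.

### 1.1 Literature review

Scenario and sample approximations of chance constraints have feasibility guarantees with sample sizes roughly linear in $n$ [5, 15]. Peña-Ordieres, Luedtke and Wächter [17] proposed a smoothed quantile constraint for nonlinear problems. Luo and Larson [16] replaced the smoothing by finite differences of empirical quantiles. With its largest permitted step size, their Theorem 3.2 asks for order $n^4\delta^{-4}\log^3(n/\gamma)$ samples to reach accuracy $\delta$ with probability $1-\gamma$. That theorem assumes smoothness in $x$ of only one quantile function, the one at level $1-\alpha$. This feature of their assumptions motivates the present paper.

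In simulation, the batching estimator of Hong [8] and the kernel estimator of Liu and Hong [14] attain rates up to $N^{-1/3}$ and $N^{-2/5}$ for a quantile sensitivity. Hu, Song and Fu [9] analyze finite-difference methods for quantile optimization, with bounds on third derivatives of the distribution function. These analyses use regularity at neighboring quantile levels and do not determine the optimal dependence on $n$. Lam, Li and Zhang [13] prove minimax bounds for gradients of expectations under independent noisy evaluations.

The closest work in technique is that of Jin, Liu, Ge and Jordan [10], who optimize a smooth function observed with a bounded deterministic error. They use Gaussian smoothing and prove a gap between polynomially and exponentially many queries. Our black-box lower bound uses a hidden-direction argument of the kind found there and in [12]. Our other dimension lower bound uses random subsets of a large family of nearly orthogonal vectors. Feldman [6] used that device to show that empirical risk minimization can overfit. Here it must defeat every method while keeping a quantile function smooth.

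### 1.2 Contributions

The table gives our bounds for success probability $2/3$ and small $\delta$. Every row assumes the density and quantile conditions in Assumptions 2.1 and 2.2. The lower bounds require the regularity constant to exceed a threshold that depends only on $\alpha$.

| Setting | Sufficient | Necessary |
|---|---|---|
| No Lipschitz bound on $c$ | $n\delta^{-4}$ | $n\delta^{-4}$ |
| Lipschitz $c$, unlimited computation | $n^{1/5}\delta^{-3}$ | $\delta^{-3}+(n/\log n)^{1/5}\delta^{-2}$ |
| Lipschitz $c$, $T$ black-box evaluations | $n^{1/4}\delta^{-3}$, with $T=O(n^{3/2}\delta^{-3})$ | $\delta^{-3}+(n/\log T)^{1/4}\delta^{-2}$ |

Corollary 5.6 gives the trade-off between samples and evaluations at fixed accuracy, with no logarithmic loss. Theorem 5.8 transfers the dimension exponents to approximate KKT points under Assumption 5.7. For comparison, if $c$ is differentiable with bounded gradients, then averaging estimates $\nabla\mathbb E[c(x,\xi)]$ from $O(\delta^{-2})$ samples in every dimension.

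The exponent $1/5$ comes from balancing two costs. Trying about $e^m$ random perturbations of the base point lets a kernel estimator work with $(n/m)^{1/4}\delta^{-3}$ samples. Selecting a successful trial costs about $m\delta^{-3}$ samples. The two costs agree at $m=n^{1/5}$.

## 2 Quantile Constraints and Access Models

Let $F(\cdot;x)$ be the distribution function of $c(x,\xi)$, and let $Q(x)=\inf\{t:F(t;x)\ge1-\alpha\}$. Their empirical versions are $\widehat F$ and $\widehat Q$. Within a batch, the same samples are used at all points $x$. Fix $\Lambda\ge1$.

**Assumption 2.1.** For every $x$, the variable $c(x,\xi)$ has a continuously differentiable density $\rho(\cdot;x)$ with $\rho\le\Lambda$ and $|\partial_t\rho|\le\Lambda$. Moreover, $a(x):=\rho(Q(x);x)\ge1/\Lambda$.

**Assumption 2.2.** The function $Q$ is differentiable, and $\nabla Q$ is $\Lambda$-Lipschitz.

**Assumption 2.3.** For every $\xi$, the function $c(\cdot,\xi)$ is $\Lambda$-Lipschitz.

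The first two assumptions are global, quantitative versions of the hypotheses of [16, Theorem 3.2]. The third is a uniform version of the Lipschitz condition in [16, Assumption 2.5]. The letter $C$ and the notation $O(\cdot)$ denote constants that depend only on $\alpha$ and $\Lambda$, unless stated otherwise.

We distinguish two kinds of randomized methods.

- An *explicit method* knows $c$, observes $\xi_1,\dots,\xi_N$, and has unlimited computation.
- A *black-box method* sees neither $c$ nor the samples. It adaptively chooses at most $T$ pairs $(x,i)$ with $i\le N$ and receives $c(x,\xi_i)$ and $\nabla_xc(x,\xi_i)$. The gradient is reported as zero where it does not exist.

An explicit method can simulate a black-box method. Let $N^*(n,\delta)$ be the least $N$ for which an explicit method estimates $\nabla Q(0)$ within $\delta$, with probability at least $2/3$, on every instance satisfying Assumptions 2.1–2.3. Define $N_T^*(n,\delta)$ in the same way for black-box methods. Other base points are handled by translation.

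**Lemma 2.4.** Under Assumptions 2.1 and 2.3, $Q$ is $\Lambda$-Lipschitz, and

$$\mathbb P\big(\{c(x,\xi)\le t\}\,\triangle\,\{c(y,\xi)\le t'\}\big)\le C(|t-t'|+\|x-y\|), \tag{1}$$

$$|a(x)-a(y)|\le C\|x-y\|^{1/2}. \tag{2}$$

*Proof.* The first claim follows from $|c(x,\xi)-c(y,\xi)|\le\Lambda\|x-y\|$. On the event in (1), we have $|c(x,\xi)-t|\le|t-t'|+\Lambda\|x-y\|$, so the density bound gives (1). For $w>0$,

$$a(x)=\frac{F(Q(x)+w;x)-(1-\alpha)}{w}+O(w).$$

Hence (1) gives $|a(x)-a(y)|\le C(w+\|x-y\|/w)$. Take $w=\|x-y\|^{1/2}$. ∎

We use the Hoeffding, Bernstein, Gaussian concentration and Gaussian Poincaré inequalities [4], and the Fano and Pinsker inequalities [18], in their standard forms.

## 3 Sample-Based Gradient Approximation

### 3.1 Constraint functions without a Lipschitz bound

This case needs only standard arguments. It shows that an additional assumption is required for sublinear dependence on $n$.

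**Proposition 3.1.** Let $\Lambda$ be sufficiently large in terms of $\alpha$, and let $0<\delta\le1$. Under Assumptions 2.1 and 2.2 alone, the optimal sample size for explicit methods is $\Theta(n\delta^{-4})$.

*Proof.* For $r\le1/\Lambda$, the values $F(Q(x)\pm r^2;x)$ differ from $1-\alpha$ by at least $r^2/(2\Lambda)$. Hoeffding's inequality gives

$$\mathbb P(|\widehat Q(x)-Q(x)|>r^2)\le2e^{-Nr^4/(2\Lambda^2)}.$$

Take a $1/2$-net of the unit sphere with at most $5^n$ points. If $N\ge Cnr^{-4}$, then with probability at least $2/3$,

$$\frac{\widehat Q(ru)-\widehat Q(0)}r=\langle\nabla Q(0),u\rangle+O(r)$$

for all $u$ in the net. A vector that minimizes the largest residual in these equations is within $Cr$ of $\nabla Q(0)$. Choose $r=\delta/C$.

For the lower bound, let $\beta=12\delta$ and $\|g\|\le\beta$. Take $\xi=(\xi_0,\xi')\sim\mathcal N((0,\beta g),I_{n+1})$ and

$$c(x,\xi)=\frac{\beta\xi_0+\langle\xi',x\rangle}{\sqrt{\beta^2+\|x\|^2}}.$$

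This variable is normal with variance one. Its mean has gradient $g$ at the origin and Hessian bounded by an absolute constant. Both assumptions therefore hold, and $\nabla Q(0)=g$.

The ball of radius $\beta$ contains $4^n$ points at mutual distances at least $3\delta$. The corresponding laws of $N$ samples have pairwise Kullback–Leibler divergences at most $2N\beta^4$. By Fano's inequality, the error probability is at least $1/2-2N\beta^4/(n\log4)$. ∎

### 3.2 Differences of empirical quantiles

Under Assumption 2.3, the errors of empirical quantiles at nearby points nearly cancel. The proof is a local form of Bahadur's representation [1].

**Lemma 3.2.** Under Assumptions 2.1 and 2.3, there are constants $r_0\in(0,1]$ and $C_1\ge1$ with the following property. Let $0<r\le r_0$, $\|x\|\le r$, $\ell\ge1$ and $N\ge\ell r^{-3}$. With probability at least $1-C_1e^{-\ell}$,

$$|\widehat Q(0)-Q(0)|\le C_1r^{3/2},\qquad |\widehat Q(x)-\widehat Q(0)-Q(x)+Q(0)|\le C_1r^2.$$

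*Proof.* Put $\Delta(t,y)=\widehat F(t;y)-F(t;y)$ and $\Delta_0=\Delta(Q(0),0)$. Suppose two events have a symmetric difference of probability at most $q$. By Bernstein's inequality, their empirical deviations differ by at most $\sqrt{2q\ell'/N}+2\ell'/N$, except with probability $2e^{-\ell'}$. We apply this three times.

1. With $q=1$ and $\ell'=\ell$, we obtain $|\Delta_0|\le4r^{3/2}$.
2. With $q=Cr$ from (1) and $\ell'=\ell$, we obtain $|\Delta(Q(x),x)-\Delta_0|\le Cr^2$.
3. Let $y\in\{0,x\}$ and $u\in r^2\mathbb Z$ with $|u|\le5\Lambda r^{3/2}$. With $q=Cr^{3/2}$ and $\ell'=\ell r^{-1/2}$, we obtain $|\Delta(Q(y)+u,y)-\Delta(Q(y),y)|\le Cr^2$.

The total failure probability in the third item is at most $Cr^{-1/2}e^{-\ell r^{-1/2}}\le Ce^{-\ell}$. When all these bounds hold, Taylor's theorem gives

$$\widehat F(Q(y)+u;y)=1-\alpha+a(y)u+\Delta_0+O(r^2)$$

at every grid point $u$.

We have $|\Delta_0/a(y)|\le4\Lambda r^{3/2}$. For small $r_0$, there are therefore two grid points within $Cr^2$ of $-\Delta_0/a(y)$ at which the left side is respectively below and above $1-\alpha$. By monotonicity,

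$$\widehat Q(y)=Q(y)-\Delta_0/a(y)+O(r^2),\qquad y\in\{0,x\}.$$

Finally, (2) gives $|\Delta_0|\,|1/a(x)-1/a(0)|\le Cr^2$. ∎

**Remark 3.3.** Apply the lemma at $x=\pm re_i$ with $r=\delta/(C\sqrt n)$. Under Assumptions 2.1–2.3, the central-difference estimator of [16], computed with common samples, then needs only $Cn^{3/2}\delta^{-3}\log(2n/\gamma)$ samples.

### 3.3 Random probes

Let $W$ be a standard Gaussian vector in $\mathbb R^n$. For $z\in\mathbb R^n$ and $s>0$, define

$$D_{z,s}\phi=s^{-1}\mathbb E[\phi(z+sW)W].$$

This operator annihilates constants. For Lipschitz $\phi$, integration by parts shows that it equals $\mathbb E\nabla\phi(z+sW)$. The Cauchy–Schwarz inequality in each unit direction gives

$$\|D_{z,s}\phi\|\le s^{-1}\|\phi(z+sW)\|_{L^2}. \tag{3}$$

A *probe of scale $\sigma$* is a random pair $(z,s)=(\sigma\sqrt\tau\,W',\sigma\sqrt{1-\tau})$, where $\tau$ is uniform on $[0,1/2]$ and $W'$ is an independent standard Gaussian vector. For a function bounded by $\nu$, inequality (3) gives a bound of order $\nu/\sigma$. The next lemma shows that about one probe in $e^m$ improves this bound by a factor of order $\sqrt m$.

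**Lemma 3.4.** Let $\phi:\mathbb R^n\to[-\nu,\nu]$ be continuous, with $\nu>0$, and let $m\ge1$. A probe of scale $\sigma$ satisfies

$$\mathbb P\left(\|D_{z,s}\phi\|\le\frac{8\nu}{\sigma\sqrt m}\right)\ge\frac{e^{-m}}4.$$

*Proof.* Put $u(\tau,z)=\mathbb E\phi(z+\sigma\sqrt{1-\tau}\,W)$. Then $\nabla u(\tau,z)=D_{z,\sigma\sqrt{1-\tau}}\phi$ and $\partial_\tau u+\frac{\sigma^2}2\operatorname{tr}\nabla^2u=0$. Let $Z$ be a standard Brownian motion in $\mathbb R^n$. By Itô's formula,

$$M_\tau=u(\tau,\sigma Z_\tau)-u(0,0)$$

is a martingale. It satisfies $|M_\tau|\le2\nu$, and its quadratic variation at time $1/2$ is

$$V=\sigma^2\int_0^{1/2}\|\nabla u(\tau,\sigma Z_\tau)\|^2\,d\tau.$$

By (3), $V$ is bounded. Novikov's criterion [11] therefore gives $\mathbb E\exp(\mu M_{1/2}-\mu^2V/2)=1$ for every real $\mu$. With $\mu=m/(2\nu)$, this yields

$$e^{-m}\le\mathbb Ee^{-\mu^2V/2}\le\mathbb P(V\le16\nu^2/m)+e^{-2m}.$$

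Thus $V\le16\nu^2/m$ with probability at least $e^{-m}/2$. On each such path, Markov's inequality gives $\|\nabla u(\tau,\sigma Z_\tau)\|^2\le64\nu^2/(m\sigma^2)$ for at least half of the times in $[0,1/2]$. For an independent uniform $\tau$, the pair $(\sigma Z_\tau,\sigma\sqrt{1-\tau})$ is a probe. ∎

## 4 Algorithms

The estimator has an inner and an outer routine. The inner routine proposes directions with a kernel estimator of the type in [14], evaluated around random probes. It then chooses among them by finite differences of empirical quantiles, as in [16]. A small constant $\kappa>0$ is fixed in the analysis. Each step uses fresh samples.

**Algorithm 1 (one refinement).** The inputs are $m\in[1,n]$, $\gamma\in(0,1/2]$, and a number $\theta\in(0,\Lambda]$ with $\|\nabla Q(0)\|\le\theta$. Set

$$r=\kappa\theta,\qquad \sigma=r/\sqrt n,\qquad h=r(m/n)^{1/4},\qquad \zeta=\sigma\sqrt r.$$

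1. Compute $\widehat Q(0)$ from $\lceil r^{-3}\log(3C_1/\gamma)\rceil$ samples. Form the grid
$$\mathcal T=\{\widehat Q(0)+i\zeta:\ i\in\mathbb Z,\ |i|\zeta\le\theta^{3/2}\}.$$

2. Perform $\lceil4\log(3/\gamma)\rceil$ independent rounds. In each round, draw $\lceil8e^m\rceil$ probes of scale $\sigma$. Independently, draw $N_1=\lceil1/(hr^2)\rceil$ samples $\xi_i$ and standard Gaussian vectors $W_i$. For every probe $(z,s)$ and every $t\in\mathcal T$, compute
$$\widehat w=\frac1{2hN_1}\sum_{i=1}^{N_1}\mathbf 1\{|c(z+sW_i,\xi_i)-t|\le h\}\,\nabla_xc(z+sW_i,\xi_i).$$
Append $\widehat w/\|\widehat w\|$ to a list $\mathcal U$. If $\widehat w=0$, append any unit vector.

3. Using one batch of $\lceil r^{-3}\log(3C_1|\mathcal U|/\gamma)\rceil$ samples, compute
$$d(u)=\frac{\widehat Q(ru)-\widehat Q(0)}r,\qquad u\in\mathcal U.$$
Return $d(\widehat u)\widehat u$, where $\widehat u$ maximizes $d$.

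The outer routine subtracts the current linear model before each refinement. A similar recentering appears in [9].

**Algorithm 2 (gradient estimation).** The inputs are $m$, $\gamma$ and $\delta\in(0,1)$. Set $J=\lceil\log_2(\Lambda/\delta)\rceil$ and $\bar g_0=0$. For $j=0,\dots,J-1$:

1. Apply Algorithm 1 to $c(x,\xi)-\langle\bar g_j,x\rangle$, with regularity constant $2\Lambda$, bound $\theta_j=2^{-j}\Lambda$ and failure probability $\gamma_j=2^{j-J}\gamma$.
2. Add the output to $\bar g_j$ and project onto the ball of radius $\Lambda$ to obtain $\bar g_{j+1}$.

Return $\bar g_J$.

## 5 Sample Complexity Analysis

We first prove the upper bound. We then construct hard instances, derive the lower bounds, and apply both to (CCP).

### 5.1 Probability guarantee of the estimator

Write $K_m=(n/m)^{1/4}+m$.

**Proposition 5.1.** Suppose Assumptions 2.1–2.3 hold and $\kappa$ is sufficiently small in terms of $\Lambda$. With probability at least $1-\gamma$, the output of Algorithm 1 is within $\theta/2$ of $g=\nabla Q(0)$. The algorithm uses at most $CK_m\theta^{-3}\log(2/\gamma)$ samples and $Ce^mn^{3/2}\theta^{-3}\log^2(2/\gamma)$ evaluations.

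*Proof.* Until $\kappa$ is fixed below, the constants do not depend on it. We require $r\le\min\{r_0,\theta\}$. By Lemma 3.2, Step 1 gives $|\widehat Q(0)-Q(0)|\le C_1r^{3/2}$ except with probability $\gamma/3$. Condition on such an outcome.

*Good probes.* Define

$$S(t,x)=\frac1{2h}\int_{-h}^hF(t+u;x)\,du,\qquad \phi(x)=S(Q(x),x)-(1-\alpha).$$

The function $\phi$ is continuous by Lemma 2.4, and Taylor's theorem gives $|\phi|\le\Lambda h^2$. Call a probe *good* if

$$\|z\|\le3r\quad\text{and}\quad\|D_{z,s}\phi\|\le8\Lambda r.$$

Since $h^2/(\sigma\sqrt m)=r$, Lemma 3.4 shows that the second condition has probability at least $e^{-m}/4$. The first fails with probability at most

$$\mathbb P(\|W'\|>4\sqrt n)\le e^{-9n/2}\le e^{-m}/8.$$

Each round therefore contains a good probe with probability at least $1-e^{-1}>1/2$.

*Choice of threshold.* Fix a good probe and put $X=z+sW$. Then $(\mathbb E\|X\|^4)^{1/4}\le5r$ and $\|\nabla Q(X)\|\le\theta+\Lambda\|X\|$. For small $\kappa$,

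$$|\mathbb EQ(X)-\widehat Q(0)|\le C(\theta r+r^{3/2})\le\theta^{3/2}.$$

We can thus fix $t\in\mathcal T$ with $|t-\mathbb EQ(X)|\le\zeta$.

Let $U=Q(X)-\mathbb EQ(X)$ and $V=\|\nabla Q(X)\|$. The Gaussian Poincaré inequality, applied to $U^2$ and $U$, gives

$$\mathbb EU^4=\operatorname{Var}(U^2)+(\mathbb EU^2)^2\le5s^2\|U\|_{L^4}^2\|V\|_{L^4}^2.$$

Hence $\|U\|_{L^4}\le Cs\theta$. As $\zeta\le s\sqrt{2r}$, we obtain

$$\|t-Q(X)\|_{L^4}\le Cs(\sqrt r+\theta). \tag{4}$$

*Bias.* We have $|\partial_tS-\rho|\le\Lambda h$ and $|\partial_t^2S|\le\Lambda$. Expanding at $Q(x)$ and using (2) gives

$$S(t,x)=1-\alpha+\phi(x)+a(0)(t-Q(x))+R(x), \tag{5}$$

where

$$|R(x)|\le C(h+\|x\|^{1/2})|t-Q(x)|+C|t-Q(x)|^2.$$

Since $h,s\le r\le1$ and $\theta\le\Lambda$, Hölder's inequality together with (3) and (4) yields

$$\|D_{z,s}R\|\le C\sqrt r(\sqrt r+\theta)+Cs(\sqrt r+\theta)^2\le C(r+\theta\sqrt r).$$

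Also, $D_{z,s}Q=\mathbb E\nabla Q(X)$ is within $Cr$ of $g$.

Next, $S(t,x)=\mathbb E\,\Gamma((t-c(x,\xi))/h)$, where $\Gamma(u)=\min\{1,\max\{0,(1+u)/2\}\}$. Almost surely, $c(\cdot,\xi)$ is differentiable at $X$ and $|c(X,\xi)-t|\ne h$. The chain rule and Gaussian integration by parts therefore give $\mathbb E\widehat w=-D_{z,s}S(t,\cdot)$. Applying $D_{z,s}$ to (5), we find

$$\|\mathbb E\widehat w-a(0)g\|\le C(r+\theta\sqrt r)\le C\sqrt\kappa\,\theta.$$

*Variance.* Each indicator in $\widehat w$ has expectation at most $2\Lambda h$. Hence

$$\mathbb E\|\widehat w-\mathbb E\widehat w\|^2\le\frac{\Lambda^3}{2hN_1}\le\frac{\Lambda^3r^2}2.$$

Apply Markov's inequality to the first good probe of a round, which is independent of that round's samples. With probability at least $1/4$, the round produces a vector satisfying $\|\widehat w/a(0)-g\|\le C\sqrt\kappa\,\theta$. Its direction $u^*$ satisfies

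$$\langle g,u^*\rangle\ge\|g\|-2\|\widehat w/a(0)-g\|\ge\|g\|-C\sqrt\kappa\,\theta.$$

The probability that no round produces such a direction is at most $\gamma/3$.

*Selection.* Condition on $\mathcal U$. By Lemma 3.2 and Assumption 2.2, except with probability $\gamma/3$ we have $|d(u)-\langle g,u\rangle|\le Cr$ for all $u\in\mathcal U$. Then $\langle g,\widehat u\rangle\ge\|g\|-C\sqrt\kappa\,\theta$, so

$$\|g-\langle g,\widehat u\rangle\widehat u\|^2=\|g\|^2-\langle g,\widehat u\rangle^2\le C\sqrt\kappa\,\theta^2.$$

The output error is at most $C\kappa^{1/4}\theta$. Fix $\kappa$ so that this is at most $\theta/2$.

*Cost.* Now $|\mathcal T|\le C\sqrt n$ and $|\mathcal U|\le Ce^m\sqrt n\log(2/\gamma)$. The sample bound follows from $1/(hr^2)=r^{-3}(n/m)^{1/4}$ and $\log n\le5n^{1/5}\le5K_m$. Each sample is evaluated at most $|\mathcal U|+1$ times, and $K_m\le2n$. This gives the evaluation bound. ∎

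**Theorem 5.2.** Suppose Assumptions 2.1–2.3 hold. Let $m\in[1,n]$, $\delta\in(0,1)$ and $\gamma\in(0,1/2]$. Algorithm 2 is a black-box method that estimates $\nabla Q(0)$ within $\delta$ with probability at least $1-\gamma$. It uses

$$N\le C\big((n/m)^{1/4}+m\big)\delta^{-3}\log(2/\gamma),\qquad T\le Ce^mn^{3/2}\delta^{-3}\log^2(2/\gamma).$$

In particular, $m=n^{1/5}$ gives $N^*(n,\delta)\le Cn^{1/5}\delta^{-3}$.

*Proof.* Subtracting $\langle\bar g_j,x\rangle$ translates each density and subtracts $\bar g_j$ from $\nabla Q$. Since $\|\bar g_j\|\le\Lambda$, the assumptions hold with $2\Lambda$. Since $\|\nabla Q(0)\|\le\Lambda$, projection does not increase the error. Proposition 5.1 and induction give $\|\bar g_j-\nabla Q(0)\|\le2^{-j}\Lambda$ for all $j\le J$, except with probability $\sum_j\gamma_j<\gamma$.

With $i=J-j$, we have $\theta_j\ge2^{i-1}\delta$ and $\gamma_j=2^{-i}\gamma$. The costs sum to the stated bounds because $\sum_i8^{-i}(1+i)^2<\infty$. ∎

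### 5.2 A family of hard instances

We split a linear function into a part of small amplitude and a remainder. The first part is carried by very rare samples. The remainder is carried by more frequent samples, but it vanishes on a slab around the hyperplane orthogonal to the unknown gradient. Constants in Sections 5.2 and 5.3 depend only on $\alpha$.

Let $\omega=\min\{\alpha,1-\alpha\}/2$. Fix a positive, bounded, smooth density $p_0$ with bounded derivative. Choose it so that $p_0=\omega$ on $[-1,1]$ and its distribution function satisfies $F_0(0)=1-\alpha$.

Fix an even smooth function $b:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $B(u)=\int_0^ub$. For $0<\beta\le1/100$ and $0<\eta\le1/9$, set

$$\lambda=\eta\beta,\qquad h=\sqrt\eta\,\beta,\qquad w=4\beta.$$

For a unit vector $v$, define

$$\pi(x)=b(\|x\|/\beta)\,x,\qquad z_v(x)=\langle v,\pi(x)\rangle.$$

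The map $\pi$ is the identity on the ball of radius $\beta$. Everywhere, $\|\pi\|\le2\beta$, $\|D\pi\|\le C$ and $\|D^2\pi\|\le C/\beta$. Finally, let

$$\chi(z)=\lambda B(z/\lambda),\qquad \psi(z)=z-\chi(z).$$

Both functions are odd, nondecreasing and $1$-Lipschitz. We have $|\chi|\le2\lambda$, and $\psi=0$ on $[-\lambda,\lambda]$.

Let $\Phi$ be a random smooth function on $\mathbb R^n$ with finitely many possible values. Independently of $\Phi$, draw $Y\sim p_0$ and then a type as follows.

| Type | Probability given $Y$ | $c(x,\xi)$ |
|---|---|---|
| narrow | $\beta\,b(Y/h)$ | $Y+\chi(z_v(x))$ |
| wide | $\beta\,b(Y/w)$ | $Y+\Phi(x)$ |
| plain | the remaining probability | $Y$ |

Because $\omega\le1/4$ and $\int b\le4$,

$$\mathbb P(\text{narrow})\le\beta^2\sqrt\eta,\qquad \mathbb P(\text{wide})\le4\beta^2. \tag{6}$$

**Lemma 5.3.** Suppose $|\Phi|\le3\beta$ and $\|\nabla\Phi\|\le C$. Suppose also that $R=\mathbb E\Phi-\psi(z_v)$ vanishes near the origin and satisfies

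$$|R|\le\lambda,\qquad \|\nabla R\|\le1/100,\qquad \|\nabla^2R\|\le1/\beta. \tag{7}$$

Then Assumptions 2.1–2.3 hold with a constant independent of $n,\beta,\eta$. Moreover, $|Q|\le\beta$, $Q(0)=0$, $\nabla Q(0)=\beta v$, and

$$\nabla Q(x)=\beta\vartheta(x)\big(\nabla z_v(x)+\nabla R(x)\big)\quad\text{with }\vartheta(x)\in[1/2,2]. \tag{8}$$

*Proof.* Assumption 2.3 is immediate. Write $\chi$ for $\chi(z_v(x))$. Integration over $Y$ gives

$$F(t;x)=F_0(t)+\omega\beta h\left[B\Big(\frac{t-\chi}h\Big)-B\Big(\frac th\Big)\right]+\omega\beta w\,\mathbb E\left[B\Big(\frac{t-\Phi(x)}w\Big)-B\Big(\frac tw\Big)\right].$$

The density is smooth, bounded, and at least $(1-2\beta)p_0$. Its derivative is bounded by

$$C\big(1+\beta\lambda/h^2+\beta/w\big)\le C.$$

Also, $|F-F_0|\le5\omega\beta^2$, which implies $|Q|\le5\beta^2\le\beta$. This proves Assumption 2.1.

For $|t|\le\beta$, both arguments of $B$ in the last bracket lie in $[-1,1]$. That term of $F$ then equals $-\omega\beta\,\mathbb E\Phi(x)$. Thus $Q(x)$ is the unique solution in $[-\beta,\beta]$ of

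$$t+\beta G(t,\chi)=\beta(z_v+R),\qquad G(t,y)=\int_0^y\Big[1-b\Big(\frac{t-u}h\Big)\Big]\,du. \tag{9}$$

On the open set $\{|z_v|<3\lambda\}$, the value $t=\beta(z_v+R)$ satisfies $|t|+|\chi|\le3\lambda\le h$. Hence $G(t,\chi)=0$, and $Q=\beta(z_v+R)$ there.

On each of the open sets $\{z_v>2\lambda\}$ and $\{z_v<-2\lambda\}$, the value $\chi$ is constant. The left side of (9) is then a fixed function $\Theta(t)$ with

$$|\Theta'-1|\le\beta,\qquad |\Theta''|\le C\beta\lambda/h^2=C,$$

and $Q=\Theta^{-1}(\beta(z_v+R))$.

These three open sets cover $\mathbb R^n$. The chain rule gives (8) and

$$\|\nabla^2Q\|\le C\beta^2\|\nabla(z_v+R)\|^2+2\beta\|\nabla^2(z_v+R)\|\le C.$$

The values at the origin follow from the first case. ∎

### 5.3 Lower bounds

We use two published facts. First, if $v$ is uniform on the unit sphere, then

$$\mathbb P(\langle v,u\rangle\ge t)\le e^{-nt^2/2} \tag{10}$$

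for every unit vector $u$ and $0\le t<1$ [2, Lemma 2.2].

Second, there is an absolute constant $c_0>0$ with the following property. If $2\le k\le M$ and $k\log M\le c_0n$, then there are unit vectors $v_1,\dots,v_M\in\mathbb R^n$ such that

$$\tfrac12\|u\|^2\le\Big\|\sum_ju_jv_j\Big\|^2\le\tfrac32\|u\|^2 \tag{11}$$

for every $u\in\mathbb R^M$ with at most $k$ nonzero entries. This is the restricted isometry property of normalized random sign matrices [3; 7, Chapter 9].

**Proposition 5.4.** Let $0<\beta\le1/100$ and $n\ge2$. Consider either of the following cases.

(a) The methods are black-box methods with $T\ge2$ evaluations, and $\eta=(8\log(20T)/n)^{1/2}$.

(b) The methods are explicit, and $\eta=(A\log n/n)^{2/5}$ for a sufficiently large absolute constant $A$.

If $\eta\le1/9$, there is a distribution over instances of Lemma 5.3 with the following property. Every method using $N\le\beta^{-2}\eta^{-1/2}/10$ samples outputs a vector $\widehat v$ with $\|\widehat v-v\|<1/2$ with probability at most $3/10$.

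*Proof.* In both cases, (6) shows that a narrow sample occurs with probability at most $1/10$.

*Part (a).* Take $v$ uniform on the sphere and $\Phi=\psi(z_v)$, so that $R=0$. Run the method against an auxiliary oracle that answers each query $(x,i)$ with value $Y_i$ and gradient zero. The queries and output of this run are independent of $v$.

By (10), the probability that one of these queries satisfies $|z_v(x)|\ge\lambda$ is at most $2Te^{-n\eta^2/8}=1/10$. If there is no such query and no narrow sample, the true run coincides with the auxiliary run.

Finally, $\|\widehat v-v\|<1/2$ implies $\langle v,\widehat v/\|\widehat v\|\rangle\ge\sqrt3/2$. In the auxiliary run this has probability at most $e^{-3n/8}$, which is below $1/10$ because $\eta\le1/9$. Adding the three probabilities proves (a).

*Part (b).* An explicit method could read $v$ from one wide sample of part (a). We therefore mix $v$ with many false directions. For a small absolute constant $\kappa_0>0$, set

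$$k=\lceil7/\eta^2\rceil,\qquad q=\kappa_0\eta^3,\qquad M=\lceil10q^{-4/\sqrt\eta}\rceil.$$

Then $2\le k\le M$ and

$$k\log M\le C\eta^{-5/2}\log(1/\eta)\le Cn/A.$$

For large $A$, choose vectors satisfying (11). Their mutual distances are at least one.

Call $j$ *active at* $y$ if $|\langle v_j,y\rangle|\ge\lambda$. By (11) and duality, $\sum_{j\in I}\langle v_j,y\rangle^2\le\frac32\|y\|^2$ whenever $|I|\le k$. Since $k\lambda^2\ge7\beta^2$, fewer than $k$ indices are active at any $y$ with $\|y\|\le2\beta$.

Define

$$\varphi(z)=\big(\lambda+\max\{\psi(z),0\}\big)^2-\lambda^2.$$

This function is smooth, vanishes for $z\le\lambda$, and satisfies $0\le\varphi(z)\le z^2$. We have $|\varphi''|\le C$, because $|\psi''|\le C/\lambda$ and $\psi''$ vanishes outside $[-2\lambda,2\lambda]$. Minimizing the Taylor upper bound of this nonnegative function gives $(\varphi')^2\le C\varphi$.

For $S\subseteq\{1,\dots,M\}$, put

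$$P_S(y)=\sum_{j\in S}\varphi(\langle v_j,y\rangle),\qquad H_S=\sqrt{\lambda^2+P_S},\qquad \Phi_S(x)=H_S(\pi(x))-H_S(-\pi(x)).$$

Only active indices contribute to $P_S$ and its derivatives. For $\|y\|\le2\beta$, property (11) therefore gives

$$P_S\le6\beta^2,\qquad \|\nabla P_S\|^2\le\tfrac32\sum_{j\in S}\varphi'(\langle v_j,y\rangle)^2\le CP_S,\qquad \|\nabla^2P_S\|\le C.$$

It follows that, for every $S$ and on all of $\mathbb R^n$,

$$|\Phi_S|\le3\beta,\qquad \|\nabla\Phi_S\|\le C,\qquad \|\nabla^2\Phi_S\|\le C/\lambda. \tag{12}$$

These constants do not depend on $\kappa_0$. Each $\Phi_S$ vanishes near the origin, and $\Phi_{\{j\}}=\psi(z_{v_j})$.

In instance $j$, let $v=v_j$ and $\Phi=\Phi_S$. The random set $S$ contains $j$ and contains every other index independently with probability $q$. A sample consists of $Y$ and its type, together with $j$ if it is narrow and $S$ if it is wide. All $M$ instances thus have the same function $c$, and only the law of $\xi$ changes.

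We check (7). Fix $x$. The function $\Phi_S-\Phi_{\{j\}}$ vanishes near $x$ unless $S\setminus\{j\}$ contains an index active at $\pi(x)$. This event has probability at most $kq\le8\kappa_0\eta$. By (12),

$$|R|\le C\kappa_0\lambda,\qquad \|\nabla R\|\le C\kappa_0,\qquad \|\nabla^2R\|\le C\kappa_0/\beta.$$

So (7) holds for small $\kappa_0$.

Now choose $j$ uniformly. The values $Y_i$ and the types are independent of $j$. By (6) and Markov's inequality, the number $L$ of wide samples exceeds $4/\sqrt\eta$ with probability at most $1/10$. Condition on the method's randomness, the values and the types, with no narrow sample and $L\le4/\sqrt\eta$.

Let $\mathbb P_0$ be the law of $L$ independent sets that contain each index independently with probability $q$. In instance $j$, the observed sets have density at most $q^{-L}$ with respect to $\mathbb P_0$. The events $E_j=\{\|\widehat v-v_j\|<1/2\}$ are disjoint. The conditional success probability is therefore at most

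$$\frac1M\sum_{j=1}^Mq^{-L}\,\mathbb P_0(E_j)\le\frac{q^{-L}}M\le\frac1{10}.$$

Adding the two exceptional probabilities proves (b). ∎

**Theorem 5.5.** There is a constant $\Lambda_0(\alpha)$ such that, for $\Lambda\ge\Lambda_0(\alpha)$, $n\ge2$, $T\ge2$ and $0<\delta\le1/300$,

$$N^*(n,\delta)\ge\frac1C\left[\delta^{-3}+\Big(\frac n{\log n}\Big)^{1/5}\delta^{-2}\right],$$

$$N_T^*(n,\delta)\ge\frac1C\left[\delta^{-3}+\Big(\frac n{\log T}\Big)^{1/4}\delta^{-2}\right].$$

The bounds hold even if every $c(\cdot,\xi)$ is required to be infinitely differentiable.

*Proof.* The term $\delta^{-3}$ follows from the usual two-point argument of nonparametric regression [18]. Let $\beta=3\delta$, $w=4\beta$ and $z=z_{e_1}(x)$. Take $c=Y+\varsigma z$, where $Y\sim p_0$, $\varsigma\in\{-1,1\}$, and

$$\mathbb P_\pm(\varsigma=1\mid Y)=\tfrac12\big(1\pm\beta b(Y/w)\big).$$

Then

$$F_\pm(t;x)=\frac{F_0(t-z)+F_0(t+z)}2\pm\frac{\omega\beta w}2\left[B\Big(\frac{t-z}w\Big)-B\Big(\frac{t+z}w\Big)\right].$$

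The density and its derivative are bounded by $C$. For $|t|\le\beta$, the expression equals $1-\alpha+\omega(t\mp\beta z)$. Hence $Q_\pm=\pm\beta z$, and all three assumptions hold.

The gradients at the origin are $6\delta$ apart. The Kullback–Leibler divergence for one sample is at most $C\beta^2\,\mathbb P(|Y|\le2w)\le C\beta^3$. By Pinsker's inequality, success probability $2/3$ requires $N\ge\delta^{-3}/C$.

For the other terms, apply Proposition 5.4 with $\beta=3\delta$. A successful estimate $\widehat g$ gives $\|\widehat g/\beta-v\|\le1/3$. If $\eta>1/9$, so that the proposition does not apply, the dimension factor is bounded and the term $\delta^{-3}$ already proves the claim. ∎

**Corollary 5.6.** Fix $\Lambda\ge\Lambda_0(\alpha)$ and $0<\delta\le1/300$. Then

$$\lim_{n\to\infty}\frac{\log N^*(n,\delta)}{\log n}=\frac15.$$

For all sufficiently large $n$ and all $T$ with $n^2\le T\le\exp(n^{1/5})$,

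$$N_T^*(n,\delta)=\Theta\big((n/\log T)^{1/4}\big),$$

with constants depending only on $\alpha,\Lambda,\delta$.

*Proof.* The limit and the lower bound follow from Theorems 5.2 and 5.5. For the remaining upper bound, take $m=\frac15\log T$ in Theorem 5.2. Then $1\le m\le(n/m)^{1/4}$. The number of evaluations is at most $CT^{1/5}n^{3/2}\delta^{-3}$, which is at most $T$ for large $n$. ∎

### 5.4 Approximate KKT points

Put $g_0=Q$. We call $x$ an *$\epsilon$-KKT point* of (CCP) if there are multipliers $\mu_0,\dots,\mu_l\ge0$ such that

$$\Big\|\nabla f(x)+\sum_{i=0}^l\mu_i\nabla g_i(x)\Big\|\le\epsilon,\qquad \max_ig_i(x)\le\epsilon,$$

and $\mu_i=0$ whenever $g_i(x)<-\epsilon$.

**Assumption 5.7.** We have $l\le\Lambda$. The gradients of $f,g_1,\dots,g_l$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. The origin is feasible, and $f(0)-\inf_{\mathbb R^n}f\le\Lambda$.

**Theorem 5.8.** Consider problems satisfying Assumptions 2.1–2.3 and 5.7.

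(a) Let $m\in[1,n]$ and $\epsilon,\gamma\in(0,1/2]$. A black-box method finds an $\epsilon$-KKT point with probability at least $1-\gamma$ from

$$C\big((n/m)^{1/4}+m\big)\,\epsilon^{-10}\log\frac2{\epsilon\gamma}$$

samples. Its number of evaluations is at most $e^m$ times a polynomial in $n$, $1/\epsilon$ and $\log(1/\gamma)$.

(b) Let $\Lambda$ be sufficiently large in terms of $\alpha$, let $\epsilon\le1/4000$, and require success probability $2/3$. For $n\ge C$, every explicit method needs at least $(n/\log n)^{1/5}\epsilon^{-2}/C$ samples. For $T\ge2$ and $n\ge C\log T$, every black-box method needs at least $(n/\log T)^{1/4}\epsilon^{-2}/C$ samples.

*Proof.* *Part (a).* We apply inexact gradient descent, starting at the origin, to the quadratic penalty function

$$\Psi=f+\Lambda\epsilon^{-2}\sum_{i=0}^l\max\{g_i,0\}^2.$$

Suppose $\Psi(x)\le\Psi(0)=f(0)$. Then $g_i(x)\le\epsilon$ for all $i$. On the unit ball around $x$, the gradient $\nabla\Psi$ is $L$-Lipschitz with $L=C\epsilon^{-2}$.

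Using fresh samples, estimate $Q(x)$ within $\epsilon^3/C$ by Lemma 3.2 and $\nabla Q(x)$ within $\epsilon^2/C$ by Theorem 5.2. Substitution in the formula for $\nabla\Psi$ gives a vector $\widehat G$ with $\|\widehat G-\nabla\Psi(x)\|\le\epsilon/4$. For failure probability $\gamma'$, this costs $CK_m\epsilon^{-6}\log(2/\gamma')$ samples.

If $\|\widehat G\|\le3\epsilon/4$, stop. The point is then $\epsilon$-KKT with $\mu_i=2\Lambda\epsilon^{-2}\max\{g_i(x),0\}$.

Otherwise, move a distance $\epsilon/(4L)$ in the direction $-\widehat G/\|\widehat G\|$. The directional derivative is at most $-\epsilon/2$, so $\Psi$ decreases by at least $\epsilon^2/(16L)$. Since $\Psi(0)-\inf\Psi\le\Lambda$, there are at most $C\epsilon^{-4}$ such steps. Cap the iteration count accordingly and take $\gamma'=\gamma\epsilon^4/C$.

*Part (b).* Take the instances of Proposition 5.4 in dimension $n-1$, with $\beta=40\epsilon$. By (8), $\|\nabla Q\|\le C_2\beta$ for an absolute constant $C_2\ge1$. Consider

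$$\min_{x,y}\ 6C_2\sqrt{1+\|x\|^2}+\sqrt{1+(y+2)^2}\quad\text{s.t.}\quad\mathbb P[c(x,\xi)-y\le0]\ge1-\alpha.$$

The quantile function is $Q(x)-y$, and all the assumptions hold.

At an $\epsilon$-KKT point, $y\ge Q(x)-\epsilon\ge-1$. Stationarity in $y$ then forces the multiplier $\mu$ to lie in $[1/2,2]$. Stationarity in $x$ reads

$$\left\|\frac{6C_2x}{\sqrt{1+\|x\|^2}}+\mu\nabla Q(x)\right\|\le\epsilon. \tag{13}$$

This implies $\|x\|/\sqrt{1+\|x\|^2}\le\beta/2$. Hence $\|x\|\le\beta$ and $\nabla z_v(x)=v$.

Divide (13) by $\mu\beta\vartheta(x)\ge\beta/4$ and use (7) and (8). For some $s>0$, we obtain

$$\|sx+v\|\le\frac{4\epsilon}\beta+\frac1{100}=0.11.$$

Thus $x\ne0$, and $\widehat v=-x/\|x\|$ is within $0.22$ of $v$. Proposition 5.4 gives both bounds. ∎

## 6 Concluding Remarks

Under uniform versions of the hypotheses of Luo and Larson, their factor $n^4$ can be reduced to $n$ and no further. With a uniform Lipschitz bound on the constraint function, the optimal exponent of $n$ at fixed accuracy becomes $1/5$. It is $1/4$ for black-box methods with polynomially many evaluations. The lower bounds also apply to any method that returns an approximate KKT point, whether or not it estimates gradients.

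Several questions are not settled here. The upper and lower bounds on $N^*(n,\delta)$ differ by a factor of order at most $\delta^{-1}(\log n)^{1/5}$, and we do not claim that the product $n^{1/5}\delta^{-3}$ is jointly optimal. The power of $\epsilon$ in Theorem 5.8(a) has not been optimized. Finally, the constraint functions in Proposition 5.4 are nonconvex, and their second derivatives grow as $\eta$ decreases, although those of $Q$ stay bounded. The dimension lower bounds therefore do not cover constraint functions that are convex or have uniformly bounded curvature.

## References

1. R. R. Bahadur, A note on quantiles in large samples, *Ann. Math. Statist.* 37 (1966).
2. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997.
3. R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).
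4. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
5. G. C. Calafiore and M. C. Campi, The scenario approach to robust control design, *IEEE Trans. Automat. Control* 51 (2006).
6. V. Feldman, Generalization of ERM in stochastic convex optimization: The dimension strikes back, *NeurIPS*, 2016.
7. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
8. L. J. Hong, Estimating quantile sensitivities, *Oper. Res.* 57 (2009).
9. J. Hu, M. Song and M. C. Fu, Quantile optimization via multiple timescale local search for black-box functions, arXiv:2308.07607.
10. C. Jin, L. T. Liu, R. Ge and M. I. Jordan, On the local minima of the empirical risk, *NeurIPS*, 2018; arXiv:1803.09357.
11. I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.
12. G. Kornowski and O. Shamir, Oracle complexity in nonsmooth nonconvex optimization, arXiv:2104.06763.
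13. H. Lam, H. Li and X. Zhang, Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations, arXiv:2007.04443.
14. G. Liu and L. J. Hong, Kernel estimation of quantile sensitivities, *Naval Res. Logist.* 56 (2009).
15. J. Luedtke and S. Ahmed, A sample approximation approach for optimization with probabilistic constraints, *SIAM J. Optim.* 19 (2008).
16. F. Luo and J. Larson, An empirical quantile estimation approach to nonlinear optimization problems with chance constraints, arXiv preprint, November 2022.
17. A. Peña-Ordieres, J. R. Luedtke and A. Wächter, Solving chance-constrained problems via a smooth sample-based nonlinear approximation, *SIAM J. Optim.* 30 (2020).
18. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
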